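# An Exact Uniqueness Criterion for Stochastic Interpolants in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic interpolants generate function-valued data by solving a conditional bridge SDE in a Hilbert space. Yu, OuYang, Horwood and Hernández-Lobato (2026) proved that this SDE has the intended marginals if both the SDE and its Fokker–Planck equation are uniquely solvable. They left the second property as an assumption. We determine when it holds in the finite-energy class, for arbitrary square-integrable data and time-dependent diffusion. Uniqueness is equivalent to three conditions: no non-trivial event of the data is visible at every noise level, a scalar variance identity holds, and enough noise is injected near the initial time. The first two conditions do not involve the schedule. If any condition fails, the SDE has a solution with bounded densities and wrong marginals. We also prove that, whether or not the conditions hold, all consistent finite-rank discretisations converge in law to the same Markov solution, whose marginals are correct.

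## 1 Introduction

Stochastic interpolants (SIs; Albergo et al., 2023) connect two distributions by an explicit random path and then reproduce the marginals of that path with an SDE. When the data are functions, one wants this construction to make sense before any grid is chosen. Yu et al. (2026) formulated it in a Hilbert space, through a *conditional bridge SDE* (CB-SDE) that starts at a source sample and targets the conditional law of the paired sample.

Their Theorem 1 says that the CB-SDE has the marginals of the interpolant under two hypotheses: uniqueness in law for the SDE, and unique solvability of its Fokker–Planck equation. They address the first for data that lie in the Cameron–Martin space of the noise, are bounded or strongly log-concave there, and have independent coordinates. They assume the second, and they list the relaxation of their conditions on the data as an open problem.

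We treat every data law with a finite second moment, and schedules with an increasing signal-to-noise ratio. In this generality uniqueness can fail, and we give a necessary and sufficient condition for it.

**Contributions.** (i) We characterise uniqueness of finite-energy solutions of the Fokker–Planck equation by two conditions on the data and one on the schedule (Theorem 4, the main result). (ii) Without these conditions, we show that all consistent discretisations converge to one Markov solution with the correct marginals, at every diffusion strength (Theorem 3). (iii) We verify the data conditions for all laws on the Cameron–Martin space, all product laws, and absolutely continuous perturbations of their convolutions (Corollary 5). (iv) We show by examples that none of the three conditions can be dropped.

## 2 Preliminaries

### 2.1 Gaussian Noise in Hilbert Spaces

Let $H$ be a real separable Hilbert space. Let $C$ be an injective, positive, trace-class operator, with orthonormal eigenbasis $Ce_n=\lambda_ne_n$. We use the coordinates $y_n=\langle y,e_n\rangle_H/\sqrt{\lambda_n}$, written as superscripts for processes.

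In these coordinates, $z\sim\mathrm N(0,C)$ is a sequence of independent standard normals, and a $C$-Wiener process $W$ is a sequence of independent Brownian motions $W^n$. The Cameron–Martin space $H_C=C^{1/2}H$ becomes $\ell^2$.

A function is *cylindrical* if it depends smoothly on finitely many coordinates and is bounded together with all its derivatives. The symbols $\partial_n,\nabla,\Delta$ refer to these coordinates, and $f\cdot\nabla u=\sum_nf_n\partial_nu$.

### 2.2 Stochastic Interpolants and Conditional Bridges

Fix a source sample $x_0\in H$. Let $\nu$ be the conditional law of the target given $x_0$, and let $\xi\sim\nu$ be independent of $z\sim \mathrm N(0,C)$. Our only standing assumption on the data is $\mathbb E\|\xi\|_H^2<\infty$. It holds for almost every $x_0$ under any coupling with a square-integrable target.

The interpolant is
$$x_t=\alpha(t)x_0+\beta(t)\xi+\gamma(t)z,$$
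and $\mu_t$ denotes its law. Here $\alpha,\beta\in C^1([0,1])$ and $\gamma\in C([0,1])\cap C^1((0,1))$, with $\gamma>0$ on $(0,1)$. The boundary values are $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=\gamma(0)=\gamma(1)=0$. The diffusion coefficient $\varepsilon(t)$ is continuous on $[0,1]$ and positive on $(0,1)$.

**Hypothesis 1 (assumed throughout).**

1. $\int_0^1(|\dot\gamma|+\varepsilon/\gamma)\,dt<\infty$.
2. $\beta>0$ on $(0,1]$, and the noise level $r(t)=\gamma^2(t)/\beta^2(t)$ satisfies $\dot r<0$ on $(0,1)$ and $r(0+)=\infty$.

This covers the schedule used by Yu et al., namely $\alpha=1-t$, $\beta=t$, $\gamma=\sqrt{bt(1-t)}$, with any constant $\varepsilon>0$. We call it the *standard schedule*.

Choose jointly Borel versions of
$$\eta(t,x)=\mathbb E[z\mid x_t=x],\qquad f^\pm(t,x)=\mathbb E[v_t^\pm\mid x_t=x],$$
where $v_t^\pm=\dot\alpha x_0+\dot\beta\xi+(\dot\gamma\mp\varepsilon/\gamma)z$. With $f=f^+$, the CB-SDE is
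$$dX_t=f(t,X_t)\,dt+\sqrt{2\varepsilon(t)}\,dW_t,\qquad X_0=x_0.\tag{1}$$
The *backward SDE* is the following equation for $\bar X_t=X_{1-t}$:
$$d\bar X_t=-f^-(1-t,\bar X_t)\,dt+\sqrt{2\varepsilon(1-t)}\,d\bar W_t.\tag{2}$$
A *solution* of either equation means the law of $X$ on $C([0,1];H)$ for a weak solution.

A narrowly continuous curve of probability measures $(\rho_t)_{t\in[0,1)}$ solves the *Fokker–Planck equation* if $\rho_0=\delta_{x_0}$ and
$$\int_0^1\!\!\int_H(\partial_tu+f\cdot\nabla u+\varepsilon\Delta u)\,d\rho_t\,dt=0.\tag{3}$$
The test functions are all $u\in C_c^\infty((0,1)\times\mathbb R^d)$, $d\ge1$, evaluated on the first $d$ coordinates.

**Definition 2.** A curve $(\rho_t)$ has *finite energy* if $\rho_t=h_t\mu_t$ and, for all $0<t_1<t_2<1$,
$$\sup_{t\le t_2}\|h_t\|_{L^2(\mu_t)}<\infty,\qquad\int_{t_1}^{t_2}\sum_n\|\partial_nh_t\|^2_{L^2(\mu_t)}\,dt<\infty.$$
The derivatives are weak. That is, for almost every $t$ and all cylindrical $u$,
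$$\int u\,\partial_nh_t\,d\mu_t=-\int h_t\,(\partial_nu-\gamma^{-1}\eta_nu)\,d\mu_t.$$

This is the usual parabolic class $L^\infty_tL^2\cap L^2_tH^1$, taken relative to $\mu_t$.

### 2.3 Challenges in Proving Uniqueness

**The drift is an equivalence class.** The interpolant determines $f(t,\cdot)$ only $\mu_t$-almost everywhere. We restrict to $\rho_t\ll\mu_t$ so that the choice of version plays no role.

**The initial time is singular.** Take $H=\mathbb R$, $x_0=\xi=0$, and the standard schedule with $\varepsilon<b/2$. Adding $t^{1/2-\varepsilon/b}(1-t)^{1/2+\varepsilon/b}$ to a solution of (1) gives another solution. Some control of the densities as $t\downarrow0$ is therefore needed even in one dimension.

**The drift has no regularity.** For data outside $H_C$, the nonlinear part of $f$ need not be continuous or $H_C$-valued. Lipschitz estimates and Girsanov's theorem are then both unavailable.

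## 3 Well-Posedness for Arbitrary Data

### 3.1 The Canonical Bridge

Let $\Pi_k$ be bounded finite-rank operators with $\Pi_kx\to x$ for every $x\in H$. They need not be nested or commute with $C$. The process $\Pi_kx_t$ is an interpolant in the range of $\Pi_k$, and it has its own CB-SDE.

**Theorem 3.**

1. *Exactly one solution $P$ of the backward SDE has marginals $(\mu_t)_{t\in[0,1]}$. It is Markov, and it solves the CB-SDE on $[0,1]$.*
2. *For each $k$, the discretised CB-SDE has exactly one solution $P_k$ with the marginals of $\Pi_kx_t$. Moreover, $P_k\to P$ weakly on $C([0,1];H)$.*

*Proof.* See Appendix B. ∎

We call $P$ the *canonical bridge*. If the CB-SDE is unique in law, then its solution is $P$. So, under Hypothesis 1, the Fokker–Planck assumption can be deleted from Theorem 1 of Yu et al.

### 3.2 A Necessary and Sufficient Condition for Uniqueness

Consider the following conditions.

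**(C1) Inseparability.** There is no Borel set $E$ with $0<\nu(E)<1$ such that, for every $r>0$, the variable $\mathbf 1_E(\xi)$ is almost surely a function of $\xi+\sqrt r z$.

**(C2) Variance identity.**
$$\mathbb E\|\xi-\mathbb E\xi\|_H^2=\int_0^\infty\sum_{j,n}\lambda_j\,\mathbb E\Big[\operatorname{Cov}\big(\xi_j,\xi_n\mid\xi+\sqrt rz\big)^2\Big]\frac{dr}{r^2}.$$

**(C3) Initial noise.** $\displaystyle\int_0^{1/2}\frac{\varepsilon(t)}{\gamma^2(t)}\,dt=\infty$.

In (C2), the inequality "$\ge$" always holds. In finite dimensions, (C1) and (C2) are automatic.

**Theorem 4.** *The following are equivalent.*

- **(a)** *The curve $(\mu_t)$ is the only finite-energy solution of the Fokker–Planck equation.*
- **(b)** *Every solution of the CB-SDE whose marginals have finite energy has marginals $(\mu_t)$.*
- **(c)** *$P$ is the only solution of the CB-SDE that is absolutely continuous with respect to $P$.*
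- **(d)** *Conditions (C1), (C2) and (C3) hold.*

*If they fail, there is a law $Q\le2P$ that solves the CB-SDE for every version of the drift and whose marginal differs from $\mu_t$ at some $t\in(0,1)$. For the standard schedule with $\varepsilon=b/2$, one can choose $Q$ so that the law of $X_1$ differs from $\nu$.*

*Proof.* See Appendix C. ∎

**Remark 4.1.** The standard schedule satisfies (C3) for every constant $\varepsilon>0$. Uniqueness therefore holds either for all such $\varepsilon$ or for none. A failure of (C1) or (C2) cannot be repaired by stronger diffusion or by any other schedule satisfying Hypothesis 1.

**Remark 4.2.** The negative half of Theorem 4 also rules out uniqueness in every larger class of solutions. In particular, (C1)–(C3) are necessary for each of the two hypotheses in Theorem 1 of Yu et al.

### 3.3 Sufficient Conditions on the Data

**Corollary 5.**

1. *Suppose $\nu\ll\nu^{\otimes}*\nu^{\mathrm{CM}}$. Here $\nu^\otimes$ is a law on $H$ with independent coordinates and finite second moment, and $\nu^{\mathrm{CM}}$ is any law with $\nu^{\mathrm{CM}}(H_C)=1$. Then (C1) and (C2) hold.*
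2. *If $\mathbb E\|\xi\|_{H_C}^2<\infty$ and (C3) holds, then $P$ is the only solution of the CB-SDE whose marginals are bounded by a constant multiple of $(\mu_t)$.*

*Proof.* See Appendix D. ∎

Cameron–Martin support alone thus gives (C1) and (C2), and so does independence of the coordinates alone. Neither boundedness nor convexity is needed. Part 1 also covers Bayesian posteriors with a density relative to a product prior, however rough that prior is compared with the noise. Part 2 covers both data settings of Yu et al. and needs no energy assumption.

The proofs give the following analytic fact as well.

**Proposition 6.** *For almost every $t\in(0,1)$, the Langevin operator $\Delta-\gamma^{-1}\eta\cdot\nabla$, defined on cylindrical functions, is essentially self-adjoint in $L^2(\mu_t)$.*

*Proof.* See Appendix A.2. ∎

## 4 Error Bounds for Learned Bridges

A Wasserstein bound needs only one weak solution with the correct marginals, as Shikhman (2026) observed for ODEs. Theorem 3 therefore gives such a bound for all data, up to the terminal time.

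**Corollary 7.** *Let $\tilde f$ be Borel, with $\tilde f(t,\cdot)$ Lipschitz on $H$ with constant $\ell(t)$. Put $e(t)=\|\tilde f(t,\cdot)-f(t,\cdot)\|_{L^2(\mu_t;H)}$, and suppose $\ell,e\in L^1(0,1)$. Let $\tilde\mu_t$ be the marginals of (1) with $\tilde f$ in place of $f$. Then*
$$\mathcal W_2(\tilde\mu_t,\mu_t)\le\int_0^t\exp\Big(\int_s^t\ell\Big)e(s)\,ds,\qquad0\le t\le1.$$

*Proof.* We have $\|\tilde f(t,0)\|_H\le e(t)+\mathbb E\|v_t^+\|_H+\ell(t)\mathbb E\|x_t\|_H$, which is integrable. The learned equation therefore has a unique strong solution $\tilde X$. Drive it with the Wiener process of the canonical bridge $X$. Grönwall's inequality gives
$$\|\tilde X_t-X_t\|_H\le\int_0^t\exp\Big(\int_s^t\ell\Big)\|(\tilde f-f)(s,X_s)\|_H\,ds.$$
Take $L^2$ norms and use $X_s\sim\mu_s$. ∎

## 5 Related Work

**Generative SDEs in infinite dimensions.** The closest work is Yu et al. (2026). Pidstrigach et al. (2024) show that the time reversal of an Ornstein–Uhlenbeck process solves the reverse SDE. They prove uniqueness under a manifold hypothesis or a density assumption relative to a Gaussian. Time reversal in infinite dimensions goes back to Föllmer and Wakolbinger (1986), and Pieper-Sethmacher and Paulin (2026) use an $h$-transform instead. Reversing a Gaussian noising process corresponds to the single value $\varepsilon=b/2$ in the standard schedule.

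**Superposition and discretisation.** The existence of some solution with prescribed marginals is the subject of the superposition principle (Trevisan, 2016). Zhang and Scott (2025) apply it to rectified flow in Hilbert space, assuming that the ODE is well posed. Shikhman (2026) proves convergence of conditional drifts under non-nested discretisations, and convergence of ODE flows under a uniform Lipschitz bound. We use his approximation by continuous functions in Appendix B. Theorem 3 adds uniqueness of the limiting diffusion, with no regularity assumption.

**Fokker–Planck uniqueness.** Bogachev, Da Prato and Röckner (2011) give sufficient conditions in infinite dimensions. The energy class is standard in finite dimensions (Le Bris and Lions, 2008). We know of no earlier necessary and sufficient condition for the equations considered here.

**Tools.** The splitting of a sampler into transport and Langevin parts follows Karras et al. (2022). We use the classical method of continuity and an endpoint argument in the style of Wüst (1971). We also use the link between extremality and martingale representation (Jacod and Yor, 1977), the forward–backward decomposition of Lyons and Zheng (1988), and the innovation process (Fujisaki et al., 1972). In finite dimensions, (C2) is the integrated formula for the derivative of the minimum mean-square error (Guo et al., 2011), which also appears in stochastic localisation (Eldan, 2013).

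## 6 Examples

Let $H$ be infinite-dimensional, with any $C$ as above. Each example violates exactly one of (C1)–(C3). The first two use the standard schedule.

### 6.1 A Gaussian Prior with Unknown Amplitude

Let $\xi=Sz'$, where $S$ is uniform on $\{1,2\}$ and $z'\sim\mathrm N(0,C)$ is independent of $S$. By the law of large numbers, $S$ can be read off from $\xi$, and also from $\xi+\sqrt rz$ for every $r$. So (C1) fails.

Given $\xi+\sqrt rz$, the coordinates of $\xi$ are independent with variance $S^2r/(S^2+r)$. Since $\int_0^\infty S^4(S^2+r)^{-2}dr=S^2$, condition (C2) holds.

### 6.2 A Sparse Signal That Is Detected Abruptly

This example is modelled on sparse mixture detection (Donoho and Jin, 2004). For $n\ge100$, put
$$c_n=\sqrt{2\log n},\qquad \delta_n=(\log n)^{1/4},\qquad a_n=c_n-\delta_n\ge c_n/2.$$
Let $\zeta$ have independent coordinates, with $\zeta_n=a_n$ with probability $1/n$ and $\zeta_n=0$ otherwise. Set $\zeta_n=0$ for $n<100$. Let $\xi=S\zeta$, where $S$ is an independent fair bit. Then $\mathbb E\|\xi\|_H^2\le\sum_n\lambda_na_n^2/n<\infty$.

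*For $r<1$, the observation $y=\xi+\sqrt rz$ determines $S$.* If $S=0$, the events $\{y_n\ge a_n\}$ have probability at most $n^{-1/r+o(1)}$. If $S=1$, they are independent and have probability at least $1/(2n)$. The Borel–Cantelli lemmas separate the two cases.

*For $r=1$, the two conditional laws of $y$ are equivalent.* The likelihood ratio of coordinate $n$ is $1+(L_n-1)/n$, where $L_n=e^{a_ny_n-a_n^2/2}$. Use $(\sqrt{1+x}-1)^2\le\min(|x|,x^2)$ and split at $y_n=c_n$. With $y_n$ standard normal, the squared Hellinger distance is at most
$$\frac{\mathbb E[L_n;\,y_n>c_n]}n+\frac{1+\mathbb E[L_n^2;\,y_n\le c_n]}{n^2}\le\frac{e^{-\delta_n^2/2}}n+\frac{1+ne^{-\delta_n^2}}{n^2}.$$
This is summable. Product measures with equivalent factors and summable squared Hellinger distances are equivalent (Kakutani, 1948).

In the notation of Lemma 15, the law of $(U_\tau)_{\tau\le1}$ is therefore equivalent to Wiener measure. Hence $\mathcal F_0$ is trivial and (C1) holds. However, the martingale $\mathbb E[S\mid\mathcal F_\tau]$ jumps at $\tau=1$, so it is not a Brownian stochastic integral. By Lemma 15, (C2) fails.

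### 6.3 Diffusion That Vanishes at the Start

Keep the standard $\alpha,\beta,\gamma$, take $\varepsilon=\gamma$, and let $\nu$ be a point mass. Conditions (C1) and (C2) hold. Condition (C3) fails because $1/\gamma$ is integrable.

## 7 Conclusion

For arbitrary square-integrable data, the conditional bridge has a canonical solution with the correct marginals, and this solution is the limit of all consistent discretisations. Conditions (C1)–(C3) decide whether the equation itself forces those marginals within the finite-energy class.

Two questions remain. We have not shown that (C1)–(C3) exclude solutions with bounded densities and infinite energy, except as stated in Corollary 5. We have also not characterised strong solvability. By Appendix C and Itô's representation theorem, the three conditions are necessary for the canonical bridge to be a strong solution. We do not know whether they are sufficient.

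# Appendix

## Outline of Appendix

- Appendix A proves the analytic estimates and Proposition 6.
- Appendix B proves Theorem 3.
- Appendix C proves Theorem 4.
- Appendix D proves Corollary 5.

## A Analysis in the Noise Level

### A.1 Change of Variables and Basic Identities

The map $t\mapsto r(t)$ is a decreasing $C^1$ diffeomorphism from $(0,1)$ onto $(0,\infty)$. Put
$$Y_{r(t)}=\frac{X_t-\alpha(t)x_0}{\beta(t)},\qquad\kappa(r(t))=\frac{\varepsilon(t)}{\beta^2(t)|\dot r(t)|}.$$
The function $\kappa$ is continuous and positive. For the standard schedule it equals $\varepsilon/b$. Condition (C3) becomes $\int_1^\infty\kappa(r)\,dr/r=\infty$, and $\mu_t$ becomes the law $\nu_r$ of $\xi+\sqrt rz$.

Define the score coordinates
$$s_n(r,y)=-r^{-1/2}\,\mathbb E[z_n\mid\xi+\sqrt rz=y].$$
They have moments of all orders. Define also
$$\mathcal L=\Delta+s\cdot\nabla,\qquad D=\partial_r-\tfrac12s\cdot\nabla,\qquad A_\kappa=D+\kappa\mathcal L,\qquad G_\kappa=-D+\kappa\mathcal L.$$
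The operator $A_{1/2}=\partial_r+\frac12\Delta$ does not depend on $\nu$.

Since $x=\alpha x_0+\beta\,\mathbb E[\xi\mid x_t=x]+\gamma\eta$, we have
$$f^\pm=\dot\alpha x_0+\frac{\dot\beta}\beta(x-\alpha x_0)+\Big(\dot\gamma-\frac{\gamma\dot\beta}\beta\mp\frac\varepsilon\gamma\Big)\eta.$$
By Itô's formula, the backward SDE becomes
$$dY_r^n=(\kappa-\tfrac12)\,s_n(r,Y_r)\,dr+\sqrt{2\kappa}\,d\bar B_r^n,\tag{4}$$
where the $\bar B^n$ are independent Brownian motions. Its space-time generator is $A_\kappa$. The CB-SDE runs towards decreasing $r$ and has generator $G_\kappa$.

Fix an interval $J=[a,R]\subset(0,\infty)$. We use the following notation.

- $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ are the inner product and norm of $L^2(\nu_r)$, with functions evaluated at level $r$.
- $\mathcal D$ consists of the smooth functions of $r\in J$ and finitely many coordinates that are bounded together with all derivatives. The subspaces $\mathcal D_a$ and $\mathcal D_R$ consist of those vanishing at $r=a$ and at $r=R$, respectively.
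- $\mathcal H$ is the space $L^2(J\times H)$ with inner product $(u,w)=\int_Jr\langle u,w\rangle_r\,dr$ and norm $|\cdot|$. Each of $\mathcal D,\mathcal D_a,\mathcal D_R$ is dense in $\mathcal H$.
- $\mathcal V$ is the Hilbert space of $h\in\mathcal H$ with $\|h\|_{\mathcal V}^2=\int_J(\|h\|_r^2+\|\nabla h\|_r^2)\,dr<\infty$. The weak derivatives are defined by
$$\langle\partial_nh,w\rangle_r=-\langle h,\partial_nw+s_nw\rangle_r.\tag{5}$$

**Lemma 8.** *For $u,w\in\mathcal D$ and almost every $r$,*
$$\langle\mathcal Lu,w\rangle_r=-\langle\nabla u,\nabla w\rangle_r,\qquad\frac d{dr}\langle u,w\rangle_r=\langle Du,w\rangle_r+\langle u,Dw\rangle_r,\tag{6}$$
*and*
$$\frac d{dr}\big(r\|\nabla u\|_r^2\big)\ge-2r\langle Du,\mathcal Lu\rangle_r.\tag{7}$$

*Proof.* The first identity is Gaussian integration by parts in $z$. It gives $\int\mathcal Lu\,d\nu_r=0$, and hence
$$\frac d{dr}\int u\,d\nu_r=\int A_{1/2}u\,d\nu_r=\int Du\,d\nu_r.$$
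Applying this to $uw$ gives the second identity. Applying it to $\sum_n(\partial_nu)^2$ gives
$$\frac d{dr}\|\nabla u\|_r^2=2\langle\nabla A_{1/2}u,\nabla u\rangle_r+\|\nabla^2u\|_r^2=-2\langle Du,\mathcal Lu\rangle_r-\|\mathcal Lu\|_r^2+\|\nabla^2u\|_r^2.$$

The function $\mathcal Lu$ is the conditional expectation of $\Delta u-r^{-1/2}z\cdot\nabla u$ given $\xi+\sqrt rz$. Apply Jensen's inequality, and then the Bochner identity for the Ornstein–Uhlenbeck operator with $\xi$ held fixed:
$$\|\mathcal Lu\|_r^2\le\mathbb E\big(\Delta u-r^{-1/2}z\cdot\nabla u\big)^2=\|\nabla^2u\|_r^2+r^{-1}\|\nabla u\|_r^2.$$
The last two displays give (7). ∎

### A.2 Dense Ranges

**Lemma 9 (method of continuity).** *Let $S_0,S_1$ be linear maps from a vector space into a Hilbert space, and put $S_p=(1-p)S_0+pS_1$. Suppose that $\|(S_1-S_0)u\|\le K\|S_pu\|$ for all $u$ and all $p\in[0,1]$. Then $S_0$ has dense range if and only if $S_1$ does.*

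*Proof.* Suppose that $S_p$ has dense range, that $K|p-p'|<1$, and that $g$ is orthogonal to the range of $S_{p'}$. Choose $u_k$ with $S_pu_k\to g$. Then
$$\|g\|^2=\lim_k\,\langle g,(S_p-S_{p'})u_k\rangle\le K|p-p'|\,\|g\|^2,$$
so $g=0$. Finitely many such steps cover $[0,1]$. ∎

**Lemma 10.** *The sets $A_\kappa\mathcal D_R$ and $(1-\mathcal L)\mathcal D$ are dense in $\mathcal H$.*

*Proof.* **Step 1: the first set.** For $g\in\mathcal D$, put
$$u(r)=-\int_r^Re^{(q-r)\Delta/2}g(q)\,dq.$$
Then $u\in\mathcal D_R$ and $A_{1/2}u=g$. So $A_{1/2}\mathcal D_R$ is dense.

Integrating (7) over $J$ gives
$$(Du,\mathcal Lu)\ge0\qquad\text{for }u\in\mathcal D_R.\tag{8}$$
If $\kappa'\ge\delta>0$ on $J$, it follows that $\delta|\mathcal Lu|^2\le(A_{\kappa'}u,\mathcal Lu)$, and so $\delta|\mathcal Lu|\le|A_{\kappa'}u|$. Lemma 9 now applies along the segment from $1/2$ to $\kappa$.

**Step 2: the second set.** Let $g$ be orthogonal to $(1-\mathcal L)\mathcal D$. Since $(A_1-1)(e^ru)=e^rA_1u$, Step 1 provides $u_k\in\mathcal D_R$ with
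$$Du_k+(\mathcal L-1)u_k\to g.$$
For $u\in\mathcal D_R$, identity (6) gives $-2(Du,u)=a\|u\|_a^2+\int_J\|u\|_r^2\,dr\ge0$. Together with (8), this yields
$$|Du_k|^2+|(\mathcal L-1)u_k|^2\le|g|^2+o(1).$$
On the other hand, $(Du_k,g)\to|g|^2$, so $\liminf_k|Du_k|\ge|g|$. Hence $(\mathcal L-1)u_k\to0$ and $Du_k\to g$.

Since $|u_k|\le|(1-\mathcal L)u_k|$, we also have $u_k\to0$. For $w\in\mathcal D_a$, identity (6) then gives
$$\int_J\langle g,w\rangle_r\,dr=-\lim_k\int_J\langle u_k,Dw\rangle_r\,dr=0.$$
Thus $g=0$. ∎

*Proof of Proposition 6.* Sines and cosines of finite rational combinations of coordinates form a countable family that is total in every $L^2(\nu_r)$. By Lemma 10, each member is a limit in $\mathcal H$ of elements of $(1-\mathcal L)\mathcal D$. Along a subsequence, the convergence holds in $L^2(\nu_r)$ for almost every $r$.

So, for almost every $r$, the operator $1-\mathcal L$ on cylindrical functions has dense range. Since $\mathcal L$ is symmetric and non-positive, it is essentially self-adjoint. The operator in the statement is $\beta^{-2}\mathcal L$ in the original variables. ∎

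### A.3 Evolution Operators

Call $h\in\mathcal V$ a *local solution with datum* $\phi\in L^2(\nu_R)$ if
$$\int_J\langle h,G_\kappa w\rangle_r\,dr=-\langle\phi,w\rangle_R\qquad\text{for all }w\in\mathcal D_a.$$
Multiplying $w$ by functions of $r$ shows that, for almost every $r$, we have $h_r\in L^2(\nu_r)$ and
$$\langle h,w\rangle_r=\langle\phi,w\rangle_R+\int_r^R\langle h,G_\kappa w\rangle_q\,dq\qquad\text{for all }w\in\mathcal D.\tag{9}$$
The null set can be chosen independently of $w$, by approximation from a countable family.

In the new variables, the density of a finite-energy solution of (3) is a local solution on every $J$, with datum $h_R$. To see this, enlarge the class of test functions by mollification and cut-off, using the integrability of $hs_n$. By narrow continuity, (9) then holds for every $r$.

**Lemma 11.** *There are linear contractions $T_{r,R}:L^2(\nu_R)\to L^2(\nu_r)$ such that $h_r=T_{r,R}\phi$ is a local solution with datum $\phi$ and satisfies (9) for every $r$. For almost every $r$,*
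$$2r\,\|\nabla T_{r,R}\phi\|_r^2\int_r^R\frac{\kappa(q)}q\,dq\le\|\phi\|_R^2.\tag{10}$$
*If $\phi$ is cylindrical, there are $u_k\in\mathcal D$ with $u_k(R)=\phi$, with $A_\kappa u_k\to0$ in $\mathcal H$, and with $u_k(r)\to T_{r,R}\phi$ in $L^2(\nu_r)$ for every $r$.*

*Proof.* Let $\phi$ be cylindrical. By Lemma 10, choose $w_k\in\mathcal D_R$ with $A_\kappa w_k\to A_\kappa\phi$, and put $u_k=\phi-w_k$. By (6),
$$\frac d{dr}\|u\|_r^2=2\langle A_\kappa u,u\rangle_r+2\kappa\|\nabla u\|_r^2.\tag{11}$$
Apply (11) to $u_k-u_l$. It shows that $u_k$ converges in $\mathcal V$, and in $L^2(\nu_r)$ uniformly in $r$. The limit does not depend on the approximating sequence, and we call it $T_{r,R}\phi$. By (11) again, the map is a contraction into each $L^2(\nu_r)$ and is bounded into $\mathcal V$. It therefore extends to all of $L^2(\nu_R)$.

Identity (9) follows by passing to the limit in
$$\frac d{dr}\langle u_k,w\rangle_r=\langle A_\kappa u_k,w\rangle_r-\langle u_k,G_\kappa w\rangle_r.$$

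To prove (10), substitute $Du=A_\kappa u-\kappa\mathcal Lu$ in (7) and complete the square:
$$\frac d{dr}\big(r\|\nabla u\|_r^2\big)\ge-\frac r{2\kappa}\|A_\kappa u\|_r^2.$$
Hence $r\|\nabla u_k\|_r^2\le q\|\nabla u_k\|_q^2+o(1)$, uniformly for $r\le q$ in $J$. Multiply by $2\kappa(q)/q$, integrate over $q\in[r,R]$, and use (11). Passing to a subsequence whose gradients converge for almost every $r$ gives (10) for cylindrical $\phi$. The general case follows by approximation. ∎

Everything in this appendix also holds when $H$ is finite-dimensional.

## B Proof of Theorem 3

**Step 1: uniqueness and the Markov property.** Let $P$ solve the backward SDE with marginals $(\mu_t)$. For $u\in\mathcal D$, the process $u(r,Y_r)-\int_a^rA_\kappa u(q,Y_q)\,dq$ is a martingale in increasing $r$. Insert the functions $u_k$ of Lemma 11. Since $Y_r\sim\nu_r$, we may pass to the limit in $L^2(P)$ and obtain
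$$\mathbb E[\phi(Y_R)\mid Y_q,\ q\le r]=T_{r,R}\phi(Y_r).$$
Thus $P$ is Markov, with prescribed marginals and transitions. It is therefore unique.

**Step 2: $P$ solves the CB-SDE.** By Step 1 and (9), the variable
$$w(a,Y_a)-w(R,Y_R)-\int_JG_\kappa w(r,Y_r)\,dr$$
is orthogonal to every $\phi(Y_R)$. It is measurable with respect to $\sigma(Y_q:q\le R)$. By the Markov property, its conditional mean given $\sigma(Y_q:q\ge R)$ is zero.

This is the martingale problem for (1) on compact subintervals of $(0,1)$. Hypothesis 1 gives $\mathbb E\int_0^1\|f(t,X_t)\|_H\,dt<\infty$, so
$$M_t=X_t-x_0-\int_0^tf(t',X_{t'})\,dt'$$
is continuous on $[0,1]$. On compact subintervals, the increments of its coordinates are local martingales with $d[M^n,M^m]=2\varepsilon\delta_{nm}\,dt$. By Lévy's characterisation and continuity at the endpoints, $M=\int\sqrt{2\varepsilon}\,dW$ for a $C$-Wiener process $W$ in the filtration of $X$.

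**Step 3: finite-dimensional bridges.** We use the following superposition principle (Trevisan, 2016, Theorem 2.5). Let $(\rho_t)_{t\in[0,1]}$ be a narrowly continuous probability solution of a Fokker–Planck equation on $\mathbb R^d$, with Borel coefficients that are integrable against $\rho_t\,dt$. Then the corresponding martingale problem has a continuous solution with marginals $(\rho_t)$.

Since $C$ is injective, $\Pi_kz$ is non-degenerate on the range of $\Pi_k$. By (6) with $w=1$, the marginals of $\Pi_kx_t$ solve the Fokker–Planck equation of the discretised backward SDE. The coefficients are integrable by Hypothesis 1. Superposition gives a solution $P_k$, and by Steps 1 and 2 it also solves the discretised CB-SDE.

The discretised drift is locally Lipschitz in space, locally uniformly on $(0,1)$. A solution on $[t,1)$ is therefore determined by its marginal at any $t>0$. Letting $t\downarrow0$ shows that $P_k$ is the only solution with the stated marginals.

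**Step 4: tightness.** The discretised drifts satisfy
$$f_k^\pm(t,\Pi_kx_t)=\mathbb E[\Pi_kv_t^\pm\mid\Pi_kx_t].$$
Under $P_k$, write $X=\Pi_kx_0+F+M$, where $F$ is the integral of the drift. The martingale $M$ has the law of $\Pi_k\int\sqrt{2\varepsilon}\,dW$. This converges uniformly almost surely as $k\to\infty$, so the laws of $M$ are tight.

Put $K=\sup_k\|\Pi_k\|<\infty$. For $L,\delta>0$, Jensen's inequality gives
$$\mathbb E_{P_k}\sup_{|t-t'|\le\delta}\|F_t-F_{t'}\|_H\le L\delta+\int_0^1\mathbb E\big(K\|v_t^+\|_H-L\big)_+\,dt.$$
Let $E_m$ be the orthogonal projection onto the closed span of $\{e_n:n>m\}$. Then
$$\sup_k\mathbb E_{P_k}\sup_t\|E_mF_t\|_H\le\sup_k\int_0^1\mathbb E\|E_m\Pi_kv_t^+\|_H\,dt.$$
The right side tends to zero as $m\to\infty$, because $\Pi_kv^+\to v^+$ in $L^1$. These two estimates make the laws of $F$ tight. Hence $(P_k)$ is tight.

**Step 5: identification of the limit.** Every limit point of $(P_k)$ has marginals $(\mu_t)$. Let $g:[0,1]\times H\to H$ be bounded and continuous. By the tower property,
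$$(f_k^--g)(t,\Pi_kx_t)=\mathbb E\big[\Pi_kf^-(t,x_t)-g(t,\Pi_kx_t)\mid\Pi_kx_t\big].$$
Consequently,
$$\limsup_k\mathbb E_{P_k}\int_0^1\|(f_k^--g)(t,X_t)\|_H\,dt\le\int_0^1\!\!\int\|f^--g\|_H\,d\mu_t\,dt.$$
The right side can be made arbitrarily small by the choice of $g$.

Write the backward martingale identity under $P_k$ for a cylindrical function, tested against a bounded continuous functional of the past of $\bar X$. Replace $f_k^-$ by $g$, pass to the limit in $k$, and then let $g\to f^-$ in $L^1(\mu_t\,dt)$. The second-order coefficients converge because $\Pi_kz\to z$ in $L^2$.

Every limit point therefore solves the backward SDE. This proves that $P$ exists, and Step 1 shows that the whole sequence converges to it. ∎

## C Proof of Theorem 4

We work under $P$, with the usual augmentation $(\mathcal F_t)$ of the filtration of $X$. By continuity of paths, $\mathcal F_{t-}=\sigma(X_{t'}:t'\le t)$ up to null sets, for $t>0$.

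Let $\mathcal I\subset L^2(P)$ be the closed subspace of variables
$$c+\sum_n\int_0^1\psi_n\,dW^n,$$
where $c$ is constant and $\psi$ is predictable with $\mathbb E\int_0^1\sum_n\psi_n^2\,dt<\infty$. Let $\mathcal O$ be the set of bounded variables orthogonal to $\mathcal I$. For $O\in\mathcal O$, the martingale $O_t=\mathbb E[O\mid\mathcal F_t]$ has zero bracket with every $W^n$.

The proof passes through the martingale representation property
$$\mathcal I=L^2(P).\tag{MR}$$
Note that (MR) makes $\mathcal F_0$ trivial.

### C.1 Orthogonal Martingales Produce Other Solutions

The equivalences in the next lemma are due to Jacod and Yor (1977). We include the short proof.

**Lemma 12.** *Property (MR), statement (c), and $\mathcal O=\{0\}$ are equivalent. If $O\in\mathcal O$ and $|O|\le1$, then $(1+O)P$ solves the CB-SDE. If $\mathcal O\ne\{0\}$, one of these solutions has a marginal different from $\mu_t$ at some $t\in(0,1)$.*

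*Proof.* Under $(1+O)P$, the $W^n$ remain continuous martingales with the same brackets. So $(1+O)P$ is a solution. In particular, (c) implies $\mathcal O=\{0\}$. Clearly (MR) does too.

Conversely, suppose $\mathcal O=\{0\}$. By the Hahn–Banach theorem, $\mathcal I$ is dense in $L^1(P)$. By Doob's maximal inequality, every martingale on $[0,1]$ is then continuous and starts at a constant. If such a martingale has zero bracket with every $W^n$, stopping and centring it produces elements of $\mathcal O$, so it is constant. Applied to the martingale of an element of $\mathcal I^\perp$, this gives (MR). Applied to the density process of a solution $Q\ll P$, it gives (c).

For the last claim, suppose that $\mathbb E[O\phi(X_t)]=0$ for all $O\in\mathcal O$, all $t\in(0,1)$ and all bounded $\phi$. Let $0<t'<t$, and let $\Phi$ be bounded and $\mathcal F_{t'-}$-measurable. Then $\Phi(O-O_{t'-})\in\mathcal O$. The Markov property gives
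$$\mathbb E[O\,\Phi\,\phi(X_t)]=\mathbb E[O_{t'-}\Phi\,\phi(X_t)]=\mathbb E\big[O\,\Phi\,\mathbb E[\phi(X_t)\mid X_{t'}]\big].$$
By induction, $O$ is orthogonal to every product $\prod_i\phi_i(X_{t_i})$. Hence $O=0$. ∎

**Lemma 13.** *For $Z\in L^2(P)$, the function $h_r(y)=\mathbb E[Z\mid Y_r=y]$ belongs to $\mathcal V$ on every $J$. In particular, the solutions in Lemma 12 have finite energy.*

*Proof.* Let $w\in\mathcal D$. Add the martingales associated with $w$ in the two time directions over $J$. The boundary terms cancel, and the sum equals $-2\int_J\kappa\,\mathcal Lw(r,Y_r)\,dr$. Each martingale has variance $2\int_J\kappa\|\nabla w\|_r^2\,dr$. Multiplying by $Z$ and taking expectations gives
$$\Big|\int_J\langle\kappa h,\mathcal Lw\rangle_r\,dr\Big|\le K\|w\|_{\mathcal V}$$
for a constant $K$.

By the Riesz theorem and (5), there is $g\in\mathcal V$ such that
$$\int_J\langle\kappa h-g,(1-\mathcal L)w\rangle_r\,dr=0\qquad\text{for all }w\in\mathcal D.$$
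Lemma 10 gives $\kappa h=g$, so $h\in\mathcal V$. Finally, $\|h\|_r\le\|Z\|_{L^2(P)}$ for every $r$. ∎

### C.2 Lifting a Fokker–Planck Solution to Path Space

**Lemma 14.** *Let $h$ be a local solution with datum $\phi$. Suppose that $h_a\in L^2(\nu_a)$ and that (9) holds at $r=a$. With $\bar B$ as in (4), put*
$$Z_r=h_a(Y_a)+\sum_n\int_a^r\sqrt{2\kappa}\,\partial_nh(q,Y_q)\,d\bar B_q^n.$$
*Then $\mathbb E[Z_r\mid Y_r]=h_r(Y_r)$ for almost every $r$. If (MR) holds, then $Z_R=\phi(Y_R)$.*

*Proof.* **Step 1: conditional means.** The process $Z$ is a square-integrable martingale in increasing $r$. For $w\in\mathcal D$, Itô's formula gives
$$\mathbb E[Z_R\,w(R,Y_R)]=\langle h,w\rangle_a+\int_J\Big(\mathbb E[Z_r\,A_\kappa w(r,Y_r)]+2\kappa\langle\nabla h,\nabla w\rangle_r\Big)dr.$$
Since $-G_\kappa=A_\kappa-2\kappa\mathcal L$, equation (9) reads
$$\langle\phi,w\rangle_R=\langle h,w\rangle_a+\int_J\Big(\langle h,A_\kappa w\rangle_r+2\kappa\langle\nabla h,\nabla w\rangle_r\Big)dr.$$
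Subtract the two identities. Taking $w\in\mathcal D_R$ and using Lemma 10 gives $\mathbb E[Z_r\mid Y_r]=h_r(Y_r)$ for almost every $r$. Taking general $w$ then gives $\mathbb E[Z_R\mid Y_R]=\phi(Y_R)$.

**Step 2: correlation with the forward noise.** Fix $n$ and $r_1\in[a,R)$. For $r\ge r_1$, put
$$K_r=Y_r^n-Y_{r_1}^n+\int_{r_1}^r(\kappa+\tfrac12)s_n\,dq=\int_{r_1}^r\big(\sqrt{2\kappa}\,d\bar B^n_q+2\kappa s_n\,dq\big).$$
By the CB-SDE, $-K_r$ equals $\int\beta^{-1}\sqrt{2\varepsilon}\,dW^n$ over the time interval corresponding to $[r_1,r]$. It is therefore a centred Gaussian variable, independent of $\sigma(Y_q:q\ge r)$.

Put $g_r(Y_r)=\mathbb E[Z_rK_r\mid Y_r]$. The conditional Cauchy–Schwarz inequality gives $\|g\|_r^2\le\mathbb EZ_r^2\,\mathbb EK_r^2$, so $g$ is square-integrable.

Apply Itô's formula to $Z_rK_r\,w(r,Y_r)$. The local martingale terms are true martingales, because $Z$ is square-integrable and $\sup_r|K_r|$ has all moments. The expected drift is
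$$\langle g,A_\kappa w\rangle_r+2\kappa\Big(\langle h,\partial_nw+s_nw\rangle_r+\langle\partial_nh,w\rangle_r\Big)+2\kappa\,\mathbb E\big[K_r\,(\nabla h\cdot\nabla w)(r,Y_r)\big],$$
where we used Step 1. The middle term vanishes by (5). The last term vanishes because $K_r$ is centred and independent of $Y_r$. Hence
$$\langle g,w\rangle_r=\int_{r_1}^r\langle g,A_\kappa w\rangle_q\,dq.$$
Lemma 10 on $[r_1,R]$ gives $g=0$ almost everywhere. The same identity then gives $g_r=0$ for every $r$.

**Step 3: orthogonality.** Let $r\in(r_1,R]$, and let $\Phi$ be bounded and $\sigma(Y_q:q\ge r)$-measurable. By the Markov property and Step 2, $\mathbb E[Z_rK_r\Phi]=0$. The variable $(Z_R-Z_r)\Phi$ is measurable with respect to $\sigma(Y_q:q\ge r)$, so it is independent of $K_r$. Thus $\mathbb E[Z_RK_r\Phi]=0$.

The variables $K_r\Phi$ span a dense set of stochastic integrals against $W$ over the time interval corresponding to $J$. So $Z_R$ is orthogonal to all those integrals. It is also measurable at the end of that interval. Under (MR), its representation therefore involves only earlier times, and
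$$Z_R=\mathbb E[Z_R\mid Y_q,\ q\ge R]=\mathbb E[Z_R\mid Y_R]=\phi(Y_R).\qquad∎$$

### C.3 The Case $\kappa\equiv1/2$

**Lemma 15.** *Suppose $\kappa\equiv1/2$. Then (MR) holds if and only if (C1) and (C2) hold. If (MR) fails, some $O\in\mathcal O$ satisfies $\mathbb E[O\mid X_1]\neq0$.*

*Proof.* **Step 1: the meaning of (C1).** By (4), $Y_r=\xi+\bar B_r$, where $\xi=X_1$ is independent of $\bar B$. Brownian time inversion gives
$$U_\tau:=\tau Y_{1/\tau}=\tau\xi+B_\tau,$$
with $B$ a $C$-Wiener process independent of $\xi$.

Index the filtration $\mathcal F$ by $\tau=1/r$, and put $\mathcal G_\tau=\mathcal F_\tau\vee\sigma(\xi)$. This is the augmented filtration of $\xi$ and $B$. By Blumenthal's law, $\mathcal F_0\subset\sigma(\xi)$ up to null sets.

Given $U_\tau$, the earlier path is a Brownian bridge independent of $\xi$. Conditioning $\xi$ on $\mathcal F_{\tau-}$ is therefore the same as conditioning it on $U_\tau$. It follows that (C1) holds exactly when $\mathcal F_0$ is trivial.

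**Step 2: the meaning of (C2).** The innovation process
$$I_\tau=U_\tau-\int_0^\tau\mathbb E[\xi\mid U_{\tau'}]\,d\tau'$$
is the martingale part of $U$, and its coordinates are independent Brownian motions. It is obtained from $W$ by deterministic scaling and time change, so its stochastic integrals give the same space $\mathcal I$.

Let $\psi$ be bounded, predictable and supported in a compact time interval. Since $B$ is a $\mathcal G$-martingale,
$$\mathbb E\Big[\xi_j\int\psi\,dI^n\Big]=\mathbb E\int\psi_\tau\operatorname{Cov}(\xi_j,\xi_n\mid U_\tau)\,d\tau.$$
The projection of $\xi_j$ onto $\mathcal I$ therefore has these covariances as its integrands. Hence
$$\operatorname{Var}\xi_j\ge\int_0^\infty\sum_n\mathbb E\big[\operatorname{Cov}(\xi_j,\xi_n\mid U_\tau)^2\big]\,d\tau,$$
with equality if and only if $\xi_j\in\mathcal I$. Multiply by $\lambda_j$, sum over $j$, and substitute $r=1/\tau$. This shows that (C2) holds exactly when every $\xi_j$ lies in $\mathcal I$.

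In particular, (MR) implies (C1) and (C2).

**Step 3: a reduction.** Let $O\in\mathcal O$, and suppose that
$$\mathbb E[O\mid\mathcal G_\tau]=O_\tau\qquad\text{for all }\tau>0.\tag{12}$$
By Itô's representation theorem in $\mathcal G$, the process $O_\tau-O_0$ is a stochastic integral against $B$. But $B^n-I^n$ is continuous and of finite variation, so $[O,B^n]=[O,I^n]=0$. Hence $O=O_0$, which is $\mathcal F_0$-measurable.

**Step 4: (C2) implies (12).** Fix $\tau_0>0$ and a finitely supported sequence $\theta$, and put $g=\theta\cdot B_{\tau_0}$. For $p\in[0,1]$, let $P^p$ be the probability measure proportional to $e^{pg}P$. Define
$$Z_\tau^p=\mathbb E[e^{pg}\mid\mathcal F_\tau],\qquad\dot Z_\tau^p=\mathbb E[ge^{pg}\mid\mathcal F_\tau],\qquad\Lambda_\tau^p=\dot Z_\tau^p/Z_\tau^p=\mathbb E_{P^p}[g\mid\mathcal F_\tau].$$

By the Cameron–Martin theorem, the pair $(\xi,\ U-p\theta\,(\cdot\wedge\tau_0))$ under $P^p$ has the law of $(\xi,U)$ under $P$. The shifted process generates the same filtration. By Step 2 and (C2), $\mathbb E_{P^p}[\theta\cdot\xi\mid\mathcal F_\tau]$ is a constant plus a stochastic integral against the $P^p$-innovation. Each coordinate of that innovation differs from the corresponding $I^n$ by a continuous process of finite variation.

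For $\tau\ge\tau_0$, we have
$$\Lambda_\tau^p=\theta\cdot U_{\tau_0}-\tau_0\,\mathbb E_{P^p}[\theta\cdot\xi\mid\mathcal F_\tau].$$
Brackets do not change under an equivalent change of measure. So, after time $\tau_0$, the process $\Lambda^p$ is continuous and $d[\Lambda^p,O]=0$. The product rule applied to $\dot Z^p=\Lambda^pZ^p$ now gives
$$d[\dot Z^p,O]=\Lambda^p\,d[Z^p,O]\qquad\text{on }(\tau_0,\infty).\tag{13}$$

A tilted mean increases with the tilt, so $\Lambda^0\le\Lambda^p\le\Lambda^1$. Let $\sigma_k$ be the first time $\tau\ge\tau_0$ at which $|\Lambda_\tau^0|+|\Lambda_\tau^1|\ge k$. For $F\in L^2(P)$ with martingale $F_\tau$, put
$$\mathsf n(F)=\mathbb E\int_{(\tau_0,\sigma_k]}\big|d[F,O]\big|.$$
By the Kunita–Watanabe inequality, $\mathsf n$ is a continuous seminorm on $L^2(P)$. It satisfies $\mathsf n(1)=0$, and (13) gives $\mathsf n(ge^{pg})\le k\,\mathsf n(e^{pg})$.

Since $e^{pg}=1+\int_0^pge^{p'g}\,dp'$ in $L^2(P)$, Grönwall's inequality yields $\mathsf n(e^g)=0$. Letting $k\to\infty$ shows that $[Z^1,O]$ is constant after $\tau_0$. Therefore
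$$\mathbb E\big[e^{\theta\cdot B_{\tau_0}}(O-O_{\tau_0})\mid\mathcal F_{\tau_0}\big]=0.$$
These exponentials are total in $L^2(\sigma(B_{\tau_0}))$, and $\mathcal G_{\tau_0}=\mathcal F_{\tau_0}\vee\sigma(B_{\tau_0})$. This proves (12).

If (C1) also holds, Step 3 shows that $O$ is constant, hence zero. Lemma 12 then gives (MR).

**Step 5: the terminal law.** Suppose that $\mathbb E[O\mid\xi]=0$ for every $O\in\mathcal O$. For bounded $\mathcal F_\tau$-measurable $\Phi$, the variable $\Phi(O-O_\tau)$ also lies in $\mathcal O$. It is thus orthogonal to every bounded function of $\xi$, which gives (12). By Steps 1 and 3, $O$ is a function of $\xi$, so $O=0$. Hence (MR) holds. ∎

### C.4 Completion of the Proof

We introduce two properties.

- **(U)** On every $J$, the only local solution with datum $0$ is $0$.
- **(Z)** The only density $h$ of a finite-energy solution of (3) with $\nabla h=0$ is $h=1$.

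**Step 1: (a) ⇒ (b) ⇒ (MR) ⇔ (c).** The first implication follows from Itô's formula, with continuity of paths at $t=1$. The rest follows from Lemmas 12 and 13.

**Step 2: (MR) implies (U), (Z) and (C3).** Let $h$ be a local solution with datum $0$. After increasing $a$ by an arbitrarily small amount, we may apply Lemma 14. It gives $Z_R=0$, so $Z=0$ and $h=0$. This proves (U).

If $h$ is as in (Z), Lemma 14 gives $h_a(Y_a)=h_R(Y_R)$ for all $a<R$. This variable is $\mathcal F_0$-measurable, hence constant, and its mean is $1$. This proves (Z).

For (C3), use $y_1+rs_1(r,y)=m(r,y)$, where $m(r,y)=\mathbb E[\xi_1\mid\xi+\sqrt rz=y]$. Equation (4) gives
$$d\Big(\frac{Y_r^1}{\sqrt r}\Big)=\Big(\frac{\kappa s_1}{\sqrt r}-\frac m{2r^{3/2}}\Big)dr+\sqrt{\frac{2\kappa}r}\,d\bar B_r^1.$$
The drift has expected modulus at most $\kappa/r+\frac12r^{-3/2}\,\mathbb E|\xi_1|$. If $\int_1^\infty\kappa\,dr/r$ were finite, then $Y_r^1/\sqrt r$ would converge almost surely as $r\to\infty$. Its limit would be standard normal and $\mathcal F_0$-measurable, contradicting (MR).

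**Step 3: (U), (Z) and (C3) imply (a).** Let $h$ be the density of a finite-energy solution. By (U) and Lemma 11, $h_r=T_{r,R}h_R$ for almost every $r<R$. The norms $\|h\|_R$ stay bounded as $R\to\infty$. Let $R\to\infty$ along the integers in (10) and use (C3). This gives $\nabla h=0$, and (Z) gives $h=1$.

We have now shown that (a), (b), (c) and (MR) are each equivalent to the conjunction of (U), (Z) and (C3).

**Step 4: (U) and (Z) depend only on $\nu$.** If $\nabla h=0$, then $\langle h,\mathcal Lw\rangle_r=0$, so $\kappa$ disappears from the equation. The initial condition in (3) follows from the $L^2$ bound on $h$. Thus (Z) does not depend on the schedule.

Embed $\mathcal H$ in the dual space $\mathcal V'$ through the pairing $\int_J\langle\cdot,\cdot\rangle_r\,dr$. Property (U) says that $G_\kappa\mathcal D_a$ is dense in $\mathcal V'$ for every $J$. Since $(G_\kappa-1)(e^{-r}w)=e^{-r}G_\kappa w$, this is equivalent to density of $(1-G_\kappa)\mathcal D_a$.

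For $w\in\mathcal D_a$, identity (6) gives
$$\int_J\langle(1-G_\kappa)w,w\rangle_r\,dr=\tfrac12\|w\|_R^2+\int_J\big(\|w\|_r^2+\kappa\|\nabla w\|_r^2\big)dr.$$
It follows that
$$\min(1,\inf\nolimits_J\kappa)\,\|w\|_{\mathcal V}\le\|(1-G_\kappa)w\|_{\mathcal V'}.$$
By (5), we also have
$$\|(G_\kappa-G_{1/2})w\|_{\mathcal V'}\le\sup\nolimits_J|\kappa-\tfrac12|\,\|w\|_{\mathcal V}.$$
The first estimate holds uniformly along the segment from $1/2$ to $\kappa$. By Lemma 9, (U) holds for $\kappa$ if and only if it holds for $1/2$.

**Step 5: conclusion.** The standard schedule with $\varepsilon=b/2$ has $\kappa\equiv1/2$ and satisfies (C3). For this schedule, Steps 1–3 and Lemma 15 show that (U) and (Z) together are equivalent to (C1) and (C2). Step 4 carries that equivalence to every schedule. Hence (d) is equivalent to (a), (b) and (c).

If these statements fail, Lemma 12 provides $Q=(1+O)P\le2P$ with a wrong marginal. Since $Q\ll P$, it solves (1) for every version of $f$. When $\kappa\equiv1/2$, Lemma 15 lets us choose $O$ with $\mathbb E[O\mid X_1]\ne0$. The law of $X_1$ under $Q$ then differs from $\nu$, and by continuity so do the marginals at times close to $1$. ∎

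## D Proof of Corollary 5

For Part 1, we work in the observation model of Lemma 15 and verify (MR).

**Step 1: inheritance.** Suppose that $\nu'$ has property (MR) and that $\nu_r\ll\nu'_r$ for every $r$. Let $\mathsf P$ and $\mathsf P'$ be the two laws of $U$, and let $I'$ be the innovation under $\mathsf P'$. The two laws have the same bridges, so $\mathsf P\ll\mathsf P'$ on every bounded time interval. Let $Z$ be the density process, and take $O\in\mathcal O$ under $\mathsf P$.

Both $Z_\tau$ and $Z_\tau O_\tau$ are $\mathsf P'$-martingales. By (MR), they are continuous and start at $1$ and $0$, respectively. After localisation they have representations
$$dZ=\sum_n\psi_n\,dI'^n,\qquad d(ZO)=\sum_n\chi_n\,dI'^n.$$
Under $\mathsf P$ we have $Z>0$. Itô's formula shows that $O_\tau$ is continuous, starts at $0$, and satisfies
$$d[O,U^n]=\frac{\chi_n-O\psi_n}Z\,d\tau,\qquad d[O]=\sum_n\Big(\frac{\chi_n-O\psi_n}Z\Big)^2d\tau.$$
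The brackets $[O,U^n]$ vanish. Hence $[O]=0$ and $O=0$. By Lemma 12, $\nu$ has property (MR).

**Step 2: product laws.** For $\nu'=\delta_0$, property (MR) is Itô's representation theorem. In finite dimensions, Step 1 then gives (MR) for every law with a finite second moment.

Under $\nu^\otimes$, the first $d$ innovations are those of the $d$-dimensional model. So every square-integrable functional of $U^1,\dots,U^d$ lies in $\mathcal I$. These functionals are dense as $d$ varies, and therefore $\nu^\otimes$ has property (MR).

**Step 3: Part 1.** The Cameron–Martin theorem gives $\nu^{\mathrm{CM}}*\mathrm N(0,rC)\ll\mathrm N(0,rC)$. Hence $\nu_r\ll\nu_r^\otimes$ for every $r$. Steps 1 and 2 give (MR) for $\nu$, and Lemma 15 gives (C1) and (C2).

**Step 4: Part 2.** We use Girsanov's uniqueness theorem (Karatzas and Shreve, 1991, Proposition 5.3.10). It says that two weak solutions of $dV=g(t,V)\,dt+dB$ with the same initial law have the same law, provided $\int|g(t,V_t)|^2dt<\infty$ almost surely for both. Its proof, by stopping and removing the drift, is unchanged for countably many Brownian motions and an $\ell^2$-valued drift.

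Let $Q$ be a solution with marginals $h_t\mu_t$, where $h$ is bounded. Fix $[t_1,t_2]\subset(0,1)$. On this interval, $f(t,x)$ is a linear combination of $x_0$, $x$ and $\mathbb E[\xi\mid x_t=x]$, with continuous scalar coefficients. An integrating factor, a deterministic shift and a time change remove the first two terms and normalise the noise.

Since $\mathbb E\|\xi\|_{H_C}^2<\infty$, the remaining drift is square-integrable in $H_C$ under both $Q$ and $h_{t_1}(X_{t_1})P$. These two laws have the same marginal at $t_1$, so they agree on $[t_1,t_2]$.

By Lemma 13, the marginals of $Q$ have finite energy. Part 1 and Theorem 4 then give $h=1$. Thus $Q$ agrees with $P$ on every $[t_1,t_2]$, and $Q=P$ by continuity of paths. ∎
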